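# Local convergence of DFP- and BFGS-related collinear scaling algorithms at strong minimizers and at singular minimizers of corank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariyawansa (1990) derived a class of collinear scaling algorithms and proved that two of its members, related to the DFP and BFGS methods, converge locally and q-superlinearly to a strong minimizer. We extend this theorem in two ways. At a strong minimizer, we prove it for the whole convex Broyden class, all suitably bounded choices of the horizon direction and any positive definite initial matrix, under a condition weaker than Lipschitz continuity of the Hessian. We then allow the Hessian to be singular. Let a smooth convex function have a Hessian of corank one at its minimizer, and grow with finite order $m\ge4$ along the null direction. For a new choice of the horizon direction, we prove q-linear convergence from a cusp-shaped region around the null direction, provided that the initial matrix is accurate in a scaled sense. We also determine the limiting error ratio. In every dimension and for every such $m$, it is strictly smaller than the ratios of the unit-step Newton, DFP and BFGS methods. For $m=4$ it is about $0.591$, against $2/3$ for Newton's method and about $0.755$ for DFP and BFGS.

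*Key words:* Quasi-Newton methods, collinear scalings, conic approximations, local convergence, singular Hessian.

## 1. Introduction

We are concerned with the problem

$$\text{given } f:\mathbb R^n\to\mathbb R,\ \text{generate a sequence } \{x_k\} \text{ converging to a local minimizer } x_* \text{ of } f. \tag{1.1}$$

Davidon [8] proposed replacing the quadratic models of quasi-Newton methods by conic models, which interpolate function values as well as gradients. Sorensen [18] proved local and q-superlinear convergence of an algorithm of this kind related to the BFGS method. Ariyawansa [2] then derived a class of such algorithms with two free choices, an update formula and a vector $b_k$ that orients the horizon of the model.

The main theorem of [2] concerns the DFP and BFGS updates with $b_k=f'(x_k)$. It assumes that $f''$ is Lipschitz continuous, that $f''(x_*)$ is positive definite, and that the initial point, matrix and step factor are close to $x_*$, $f''(x_*)$ and $1$. It concludes that the direct iterates converge q-superlinearly. Ariyawansa and Lau [4] extended this to Broyden's bounded class of updates. Ariyawansa and Begashaw [3] proved global convergence with line searches on uniformly convex functions, for the convex class without DFP.

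These results require a nonsingular Hessian, and their conclusions match those known for quasi-Newton methods [6, 10]. In one variable, Bjørstad and Nocedal [5] showed that conic interpolation has a higher order than the secant method. We know of no comparable advantage proved in several variables. There is a reason for this: near a strong minimizer, the factor $\gamma_k$ through which function values enter the algorithm tends to one. At a singular minimizer it need not. We show that the algorithms can still converge there, and that the function values then give a strictly better rate.

The closest earlier work on singular problems is the following.

- Decker and Kelley [9] and Mannel [15] analyze Broyden's method for equations with a corank-one Jacobian. Their results also hold from restricted regions, with initial matrices that are accurate relative to the starting point.
- The ratio of the scalar secant method at a multiple root is given by Díez [11]. It reappears for BFGS-type methods in Jin, Ren, Ho and Mokhtari [14] and An [1], on problems and initializations for which the iteration is one-dimensional.
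- Newton's method at singular points is surveyed by Griewank [12]. Griewank and Osborne [13] show that it can behave irregularly at singular minimizers.
- Extrapolation and tensor models can accelerate Newton's method on singular problems [12, 17]. Our comparisons are with the unmodified methods.

Section 2 recalls the algorithms of [2] and introduces the new vector $b_k$. It costs $O(n)$ extra operations per step and uses no information about the singularity.

Section 3 treats strong minimizers. Theorem 3.4 contains the local convergence theorem of [2] and shows that the new members remain q-superlinearly convergent. Its proof adapts the potential-function method of Byrd and Nocedal [7] and Rodomanov and Nesterov [16]. The use of square-summable secant errors under weak smoothness also appears in [1].

Section 4 contains the main result, Theorem 4.6. It gives local convergence and the exact limiting ratio at corank-one minimizers of finite order, for smooth convex functions and some nonconvex ones. The same proof gives the ratio of the classical DFP and BFGS methods in several variables. The theorem requires a start near the null direction and a suitably accurate initial matrix. It does not cover higher corank. It also does not cover the original choice $b_k=f'(x_k)$, for a reason explained in Remark 4.8.

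## 2. Derivation of the algorithms

Write $f_k:=f(x_k)$ and $g_k:=f'(x_k)$, and let $\|\cdot\|$ be the Euclidean norm or the operator norm it induces. Positive definite matrices are understood to be symmetric. For positive definite $B$ and $s^{\mathrm T}y>0$, the BFGS and DFP updates are

$$U_0(B,s,y):=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{yy^{\mathrm T}}{s^{\mathrm T}y},$$

$$U_1(B,s,y):=\Big(I-\frac{ys^{\mathrm T}}{s^{\mathrm T}y}\Big)B\Big(I-\frac{sy^{\mathrm T}}{s^{\mathrm T}y}\Big)+\frac{yy^{\mathrm T}}{s^{\mathrm T}y}.$$

For $\Phi\in[0,1]$, the matrix $U_\Phi:=(1-\Phi)U_0+\Phi U_1$ is positive definite and maps $s$ to $y$. The direct iterates of [2, Algorithmic Schema 2.1] with these updates are as follows.

**Iteration 2.1.** Choose $x_0$, $h_0$ and a positive definite $B_0$. For $k=0,1,\dots$, set

$$v_k=-B_k^{-1}g_k,\qquad \lambda_k=\frac1{1+h_k^{\mathrm T}v_k},\qquad s_k=\lambda_kv_k,\qquad x_{k+1}=x_k+s_k,$$

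$$\rho_k=\sqrt{(f_k-f_{k+1})^2-(g_{k+1}^{\mathrm T}s_k)(g_k^{\mathrm T}s_k)},\qquad \gamma_k=\frac{-g_k^{\mathrm T}s_k}{f_k-f_{k+1}+\rho_k}.$$

Choose $\Phi_k\in[0,1]$ and $b_k$ with $s_k^{\mathrm T}b_k\neq0$, and set

$$h_{k+1}=\frac{(1-\gamma_k)b_k}{\gamma_k\,s_k^{\mathrm T}b_k},\qquad y_k=\frac{g_{k+1}}{\gamma_k}-\frac{g_k+(s_k^{\mathrm T}g_k)h_{k+1}}{\gamma_k^2},$$

$$B_{k+1}=U_{\Phi_k}(B_k,s_k,y_k).$$

The pair $(\tilde v_k,r_k)$ of [2] is $\gamma_k(s_k,y_k)$, and the common factor does not affect the update. Iterations 3.1 and 3.2 of [2] are the cases $\Phi_k=1$ and $\Phi_k=0$ with $b_k=g_k$. Setting $\gamma_k:=1$ throughout gives the classical Broyden methods, with unit steps when $h_0=0$. We call this the *quasi-Newton iteration*. As in [2], we consider only runs that do not reach $x_*$ exactly.

The line search in [2] requires

$$g_k^{\mathrm T}s_k<0,\qquad \rho_k^2>0,\qquad f_{k+1}<f_k. \tag{2.1}$$

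Iteration 2.1 is covariant under a substitution $x=x_*+T\hat x$ and under multiplication of $f$ by $\sigma>0$. The quantities $g,y,b$ are multiplied by $\sigma T^{\mathrm T}$, the vector $h$ by $T^{\mathrm T}$, and $B$ becomes $\sigma T^{\mathrm T}BT$. The scalars $\gamma$ and $\lambda$ are unchanged.

We now introduce the new horizon direction. With $P_k:=s_ks_k^{\mathrm T}/\|s_k\|^2$, let

$$b_k:=P_kg_k-\gamma_k(1+\gamma_k)(I-P_k)g_k. \tag{2.2}$$

Then $s_k^{\mathrm T}b_k=s_k^{\mathrm T}g_k$, and substitution gives

$$y_k=\gamma_k^{-1}g_{k+1}-\gamma_k^{-3}P_kg_k-(I-P_k)g_k. \tag{2.3}$$

By comparison, $b_k=g_k$ gives $y_k=\gamma_k^{-1}g_{k+1}-\gamma_k^{-3}g_k$. Thus (2.2) applies the factor $\gamma_k^{-3}$ only to the component of $g_k$ along the step. Corrections of $y_k$ along $s_k$ based on function values also occur in the modified secant equation of Zhang, Deng and Chen [19].

**Definition 2.2.** Let $\beta\ge1$. A choice of $\{b_k\}$ is *$\beta$-admissible* if

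$$\frac{\|b_k\|}{|s_k^{\mathrm T}b_k|}\le\beta\,\frac{\|g_k\|}{|s_k^{\mathrm T}g_k|}\qquad\text{whenever } \tfrac12\le\gamma_k\le2 .$$

The choices $b_k=g_k$ and $b_k=s_k$ are 1-admissible, and (2.2) is 6-admissible.

## 3. Local and q-superlinear convergence at a strong minimizer

**Assumption 3.1.** The function $f$ is $C^1$ near $x_*$. There are a positive definite matrix $A$ and a nondecreasing function $\omega\ge0$ such that, near $x_*$,

$$\|f'(x)-A(x-x_*)\|\le\omega(\|x-x_*\|)\,\|x-x_*\|,\qquad\text{and}\qquad \sum_{k\ge1}\omega(1/k!)^2<\infty .$$

This holds at a strong minimizer with a Lipschitz or Hölder continuous Hessian. It also allows $\omega(r)=|\log r|^{-q}$ near zero for any $q>\frac12$.

For positive definite $X$ and $B$, put $V(X,B):=\operatorname{tr}(X^{-1}B+B^{-1}X)-2n\ge0$.

**Lemma 3.2.** *If $s\ne0$, $y=Xs$ and $\Phi\in[0,1]$, then*

$$V(X,U_\Phi(B,s,y))\le V(X,B)-\frac{(y-Bs)^{\mathrm T}B^{-1}(y-Bs)}{s^{\mathrm T}y}.$$

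**Proof.** By covariance we may take $X=I$ and $s=y=e_1$. Write

$$B=\begin{pmatrix}a&*\\ *&D\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}\bar a&q^{\mathrm T}\\ q&N\end{pmatrix}.$$

The claimed decrease is $a+\bar a-2$. We have $U_1=\operatorname{diag}(1,D)$ and $D^{-1}=N-qq^{\mathrm T}/\bar a$. Hence

$$V(I,B)-V(I,U_1)=a+\bar a-2+\|q\|^2/\bar a .$$

Since $U_0^{-1}=\operatorname{diag}(1,N)$, the case $\Phi=0$ follows by exchanging $B$ and $B^{-1}$. The other cases follow from the convexity of $V(I,\cdot)$. □

In the proofs of this section we normalize $x_*=0$, $f(x_*)=0$ and $A=I$. This changes $\beta$ by a constant factor and replaces $\omega(r)$ by $C\omega(Cr)$, so the hypotheses are preserved. We write $V(B):=V(I,B)$. The subscript $+$ marks quantities after one step.

**Lemma 3.3.** *Let Assumption 3.1 hold in this normalization, and let $\kappa,\beta\ge1$. There are positive constants $c,C,C_1,\delta_*$ with the following property. Let $\lambda$ and the eigenvalues of $B$ lie in $[1/\kappa,\kappa]$. Let $0<\|x\|\le\delta_*$ and $\omega(C_1\|x\|)\le\delta\le\delta_*$. Then a $\beta$-admissible step is well defined and, with $q:=\|(B-I)s\|/\|s\|$,*

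$$|\lambda_+-1|\le C\delta,\qquad \frac{\|x_+\|}{\|x\|}\le C(q+|\lambda-1|+\delta), \tag{3.1}$$

$$V(B_+)\le V(B)-cq^2+C\delta^2. \tag{3.2}$$

**Proof.** For $\delta_*\le\frac12$, the norms of $x$, $g$ and $s$ are comparable, and $\|x_+\|\le C_1\|x\|$ with $C_1:=1+2\kappa^2$. At both $z=x$ and $z=x_+$, Assumption 3.1 and integration along a ray give

$$f'(z)=z+O(\delta\|s\|),\qquad f(z)=\tfrac12\|z\|^2+O(\delta\|s\|^2).$$

The number $\alpha:=-g^{\mathrm T}s=s^{\mathrm T}Bs/\lambda$ is comparable with $\|s\|^2$, and

$$g_+^{\mathrm T}s=-\alpha+\|s\|^2+O(\delta\|s\|^2),\qquad f-f_+=\alpha-\tfrac12\|s\|^2+O(\delta\|s\|^2).$$

It follows that $\rho^2=\frac14\|s\|^4(1+O(\delta))$, and hence $\gamma=1+O(\delta)$. Admissibility then gives

$$h_+=O(\delta/\|s\|),\qquad y=s+O(\delta\|s\|).$$

Thus $B_+$ is positive definite. By compactness, $B_+$ and $B_+^{-1}$ are bounded. Therefore $h_+^{\mathrm T}v_+=O(\delta)$, which proves the first part of (3.1). The second follows from $x_+=(I-B/\lambda)s+O(\delta\|s\|)$.

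To prove (3.2), scale the pair $(s,y)$ so that $\|s\|=1$. Put $u:=y-s$ and

$$X:=I+us^{\mathrm T}+su^{\mathrm T}-(u^{\mathrm T}s)ss^{\mathrm T}.$$

Then $Xs=y$ and $X=I+O(\delta)$. Since $U_\Phi(B,s,Bs)=B$ and $U_\Phi$ is smooth, we have $\|B_+-B\|=O(\|y-Bs\|)$. The same estimate holds for the inverses. Replacing $X$ by $I$ therefore changes $V(X,B_+)-V(X,B)$ by $O(\delta\|y-Bs\|)$. Lemma 3.2 gives

$$V(B_+)-V(B)\le-c'\|y-Bs\|^2+O(\delta\|y-Bs\|)$$

for some $c'>0$. Since $\|y-Bs\|=q+O(\delta)$, Young's inequality yields (3.2). □

**Theorem 3.4.** *Let Assumption 3.1 hold and let $\kappa,\beta\ge1$. There is a constant $C$ such that, for each $\mu>0$, the following holds for some $\varepsilon>0$. Suppose that $\|x_0-x_*\|<\varepsilon$, and that $\lambda_0$ and the eigenvalues of $B_0$ lie in $[1/\kappa,\kappa]$. Then Iteration 2.1 is well defined for all $\Phi_k\in[0,1]$ and all $\beta$-admissible $\{b_k\}$. The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

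$$\sum_{k\ge0}\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\le C\big(\|B_0-A\|^2+|\lambda_0-1|^2\big)+\mu^2. \tag{3.3}$$

*In particular, $\{x_k\}$ converges q-superlinearly to $x_*$.*

**Proof.** Normalize as above, enlarging $\kappa$ if necessary. Let $V_0$ bound $V(B_0)$ over the permitted initial matrices. Choose $\kappa'\ge\max\{\kappa,2\}$ so that $V(B)\le V_0+1$ confines the eigenvalues of $B$ to $[1/\kappa',\kappa']$. We use Lemma 3.3 with $\kappa'$.

Suppose that the lemma applies at steps $j<k$, with numbers $\delta_j$ satisfying $\sum\delta_j^2\le1$. Summing (3.2) and using (3.1), we obtain

$$V(B_k)\le V(B_0)+C\sum_{j<k}\delta_j^2, \tag{3.4}$$

$$\sum_{j<k}\frac{\|x_{j+1}\|^2}{\|x_j\|^2}\le C_2\Big(V(B_0)+|\lambda_0-1|^2+\sum_{j<k}\delta_j^2\Big)\le C_3. \tag{3.5}$$

The constants do not depend on $k$ or $\varepsilon$. By the arithmetic–geometric mean inequality,

$$\|x_k\|\le(C_3/k)^{k/2}\|x_0\|. \tag{3.6}$$

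Now let $N_k:=\sup_{j\ge k}(C_3/j)^{j/2}$, where the term for $j=0$ is 1, and put $\delta_k:=\omega(C_1\varepsilon N_k)$. For large $k$ we have $N_k\le1/\lfloor k/3\rfloor!$. Assumption 3.1 and dominated convergence show that $\sum\delta_k^2\to0$ as $\varepsilon\to0$.

For small $\varepsilon$, the lemma therefore applies at step 0. If it applies at all steps $j<k$, then (3.1), (3.4) and (3.6) show that it applies at step $k$. By induction it applies at every step. Finally, (3.3) follows from (3.5), because $V(B_0)=O(\|B_0-I\|^2)$. □

When $B_0$ is close to $A$ and $\lambda_0$ is close to 1, (3.3) makes every error ratio as small as desired. This recovers [2, Theorems 3.9 and 3.12], together with the q-superlinear convergence of those runs.

## 4. Local and q-linear convergence at a singular minimizer

**Assumption 4.1.** Let $m\ge4$ be even, let $f$ be $C^{m+1}$ near $x_*$, and let $f'(x_*)=0$. There are orthonormal coordinates $x-x_*=(\xi,\eta)\in\mathbb R\times\mathbb R^{n-1}$ in which:

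(i) $f''(x_*)=\operatorname{diag}(0,A_1)$, with $A_1$ positive definite;

(ii) on the line $\eta=0$, we have $f-f(x_*)=c\,\xi^m/m+O(|\xi|^{m+1})$ with $c>0$;

(iii) on the line $\eta=0$, we have $\partial f/\partial\eta=O(|\xi|^{m/2+1})$.

In the proofs we normalize $x_*=0$, $f(x_*)=0$, $c=1$ and $A_1=I$, using separate linear changes of $\xi$ and $\eta$. For $\ell>0$ define

$$D_\ell:=\operatorname{diag}(\ell,\ell^{m/2}I),\qquad f_{[\ell]}(x):=\ell^{-m}f(D_\ell x),\qquad p(\xi,\eta):=\frac{\xi^m}m+\frac{\|\eta\|^2}2.$$

**Lemma 4.2.** *If $f$ is convex near $x_*$, then* (iii) *follows from the rest of Assumption 4.1. Under Assumption 4.1, $f_{[\ell]}-p=O(\ell)$ in the $C^2$ norm on every bounded set, as $\ell\to0$.*

**Proof.** Suppose that (iii) fails. Then $f_\eta(\xi,0)=\xi^id+O(|\xi|^{i+1})$ for some $d\neq0$ and $2\le i\le m/2$. Taylor expansion gives

$$f_{\xi\xi}(\xi,\eta)=i(i-1)\xi^{i-2}d^{\mathrm T}\eta+O\big(|\xi|^{i-1}\|\eta\|+\|\eta\|^2+|\xi|^{m-2}\big).$$

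At $\eta=-\xi^{i-1}d$ this equals $-i(i-1)\|d\|^2\xi^{2i-3}+O(\xi^{2i-2})$. It is negative for small $\xi>0$, so $f$ is not convex.

For the second assertion, give the monomial $\xi^i\eta^j$ the weight $i+|j|m/2$. By (i)–(iii), the Taylor polynomial of $f$ of degree $m$ consists of $p$ and terms of weight at least $m+1$. These terms contribute $O(\ell)$ to $f_{[\ell]}$ in the $C^2$ norm. So does the remainder, whose derivatives of order $r\le2$ are $O(\|x\|^{m+1-r})$. □

In particular, every convex analytic function with an isolated minimizer and $\operatorname{rank}f''(x_*)\ge n-1$ satisfies Assumption 3.1 or Assumption 4.1.

We first study the iteration on the function $\xi^m/m$. It will be described by the function $\psi=\psi(\tau)>0$ defined for $\tau>0$ by

$$\cosh\psi=\frac{\sinh m\tau}{m\sinh\tau}=\frac1m\sum_{j=0}^{m-1}\cosh\big((m-1-2j)\tau\big). \tag{4.1}$$

Put $\nu:=\sqrt{(m^2-1)/3}$. Expanding (4.1) shows that $\psi/\tau\to\nu$ as $\tau\to0$.

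**Lemma 4.3.** *For all $\tau>0$,*

$$0\le\tau\psi'-\psi\le\psi^3/6. \tag{4.2}$$

*Consequently $\psi\ge\nu\tau$, and*

$$\psi^2\le\frac{\nu^2\tau^2}{1-\nu^2\tau^2/6}\qquad\text{if }\nu^2\tau^2<6. \tag{4.3}$$

**Proof.** For $z\ge0$, the quantity $z\sinh z$ is a convex function of $\cosh z$, because its derivative with respect to $\cosh z$ is $1+z\coth z$. Differentiate the sum in (4.1) and apply Jensen's inequality. This gives $\tau\psi'\sinh\psi\ge\psi\sinh\psi$, which is the lower bound in (4.2).

By the product formula for $\sinh$,

$$\log\cosh\psi=\sum_{j\ge1}\log\frac{1+m^2\tau^2/(j\pi)^2}{1+\tau^2/(j\pi)^2}.$$

Each term is a concave function of $\tau^2$ that vanishes at zero. Hence $\tau\psi'\tanh\psi\le2\log\cosh\psi$. For the upper bound in (4.2) it remains to show that

$$(\psi+\psi^3/6)\tanh\psi-2\log\cosh\psi\ge0.$$

The left side vanishes at $\psi=0$, and its derivative is

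$$\frac{\psi}{\cosh^2\psi}\Big[1+\frac{\psi^2}6-\Big(1-\frac{\psi^2}2\Big)\frac{\sinh2\psi}{2\psi}\Big].$$

This is positive if $\psi^2\ge2$. Otherwise use $\sinh(2\psi)/(2\psi)\le e^{2\psi^2/3}$. The function $z\mapsto(1-z/2)e^{2z/3}$ is concave for $z\ge0$ and has the tangent $1+z/6$ at zero, so the bracket is nonnegative.

By (4.2), $\psi/\tau$ is nondecreasing, so $\psi\ge\nu\tau$. Also $(\tau^2/\psi^2)'\ge-\tau/3$, and integration gives (4.3). □

For $\theta>0$, put $\tau:=\theta/2$ and

$$\chi:=\begin{cases}3\psi-(m-1)\tau&\text{for Iteration 2.1},\\ (m-1)\theta&\text{for the quasi-Newton iteration.}\end{cases}$$

In both cases $\chi>\theta$. In the first, this follows from $\psi\ge\nu\tau$ and $3\nu>m+1$. We may therefore define

$$\Theta(\theta):=\log\frac{e^\chi-1}{e^\chi-e^\theta}>0. \tag{4.4}$$

**Lemma 4.4.** *Let $n=1$ and $f(\xi)=\xi^m/m$. Suppose that a step of either iteration goes from $1$ to $t=e^{-\theta}\in(0,1)$. Then* (2.1) *holds, and $B_+$ and $\lambda_+$ are positive smooth functions of $\theta$. The next step multiplies the iterate by $e^{-\Theta(\theta)}$.*

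**Proof.** We have $s=t-1$, $g=1$ and $g_+=t^{m-1}$. By (4.1),

$$f-f_+=(1-t)t^{(m-1)/2}\cosh\psi,\qquad \rho=(1-t)t^{(m-1)/2}\sinh\psi.$$

Thus (2.1) holds, and Iteration 2.1 has $\gamma=t^{-(m-1)/2}e^{-\psi}$. For both iterations, $\gamma^2t^{m-1}<1$ and $\gamma^3t^{m-1}=e^{-\chi}<1$. Direct substitution gives

$$B_+=\frac{1-\gamma^2t^{m-1}}{\gamma^3(1-t)},\qquad \lambda_+=\frac{1-\gamma^2t^{m-1}}{1-\gamma^3t^{m-1}},\qquad s_+=\frac{s}{e^\chi-1}.$$

The next ratio is $1+s_+/t=1-(e^\theta-1)/(e^\chi-1)=e^{-\Theta(\theta)}$. □

**Lemma 4.5.** *For either iteration, $\Theta$ is strictly decreasing, $\bar\theta:=\Theta(0+)$ is finite, and $|\Theta'|\le9/10$ on $(0,\bar\theta]$. In particular, $\Theta$ has a unique fixed point $\theta_*$. Denote $e^{-\theta_*}$ by $t_m$ for Iteration 2.1 and by $\tilde t_m$ for the quasi-Newton iteration. Then*

$$t_m<\frac{m-2}{m-1}<\tilde t_m. \tag{4.5}$$

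**Proof.** Put $\Delta:=\theta\,d\chi/d\theta-\chi$ and $E(z):=z/(e^z-1)$. Differentiating (4.4) gives

$$-\Theta'=\frac{E(\chi-\theta)-E(\chi)}{\theta}+\frac\Delta\theta\int_{\chi-\theta}^{\chi}\frac{dz}{4\sinh^2(z/2)}.$$

For the quasi-Newton iteration, $\Delta=0$. For Iteration 2.1, (4.2) gives $0\le\Delta\le\psi^3/2$. Since $-\frac12<E'<0$ and $4\sinh^2(z/2)\ge z^2$ for $z>0$, we obtain

$$0<-\Theta'\le\frac12+\frac{\Delta}{\chi(\chi-\theta)}. \tag{4.6}$$

This settles the first assertions for the quasi-Newton iteration, where $\bar\theta=\log\frac{m-1}{m-2}$.

For Iteration 2.1, put $\chi_0:=3\nu-(m-1)$ and

$$Q:=\frac{\chi_0(\chi_0-2)}{\nu^2}=12-\frac{6m}\nu\ge12-\frac{24}{\sqrt5}>\frac54.$$

From $\tau\le\psi/\nu$ we get $\chi(\chi-\theta)\ge Q\psi^2$. The inequality $\log(a/b)\le(a-b)/\sqrt{ab}$, valid for $a>b>0$, gives

$$\bar\theta=\log\frac{\chi_0}{\chi_0-2}\le\frac2{\nu\sqrt Q}.$$

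So $\theta\le\bar\theta$ implies $\nu^2\tau^2<4/5$, and then $\psi<1$ by (4.3). Now (4.6) yields $|\Theta'|\le\frac12+\frac1{2Q}\le\frac9{10}$.

By (4.4), $\Theta(\theta)-\theta$ has the sign of $1+e^\theta-e^\chi$. Take $\theta=\log\frac{m-1}{m-2}$. Then

$$m\tau\le\frac m{2\sqrt{(m-1)(m-2)}}\le\frac2{\sqrt6}.$$

Since $\nu<m/\sqrt3$, we have $\nu^2\tau^2<2/9$, and (4.3) gives $\psi\le1.02\,\nu\tau$. Therefore

$$\chi-\tau=3\psi-m\tau\le(1.02\sqrt3-1)\frac2{\sqrt6}<0.63<\log2.$$

It follows that $e^\chi<2e^\tau\le1+e^\theta$. Hence $\theta_*>\theta$, which is the first inequality in (4.5).

For the quasi-Newton iteration, the fixed-point equation is $t^{m-2}(1+t)=1$. Its left side is increasing. At $t=\frac{m-2}{m-1}$ it is less than 1, because $t^{m-2}\le\frac12$ there. This proves the second inequality. □

Explicitly, $t_m$ is the unique solution in $(0,1)$ of

$$\gamma^3t^{m-2}(1+t)=1, \tag{4.7}$$

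where $\gamma$ is the smaller root of $t^{m-1}\gamma+\gamma^{-1}=2(1-t^m)/(m(1-t))$. For example, $t_4\approx0.5913$ and $\tilde t_4\approx0.7549$.

In several variables, the difficulty is that $\gamma_k$ and $\lambda_k$ do not tend to one. They distort the step in the directions of positive curvature, where the error must nevertheless decay faster than $|\xi_k|^{m/2}$. The choice (2.2) makes these distortions cancel to first order.

**Theorem 4.6.** *Let Assumption 4.1 hold and let $\kappa\ge2$. There are $\delta>0$ and $\mu\in(0,1)$ with the following property. Suppose that $x_0-x_*=(\xi_0,\eta_0)$ satisfies*

$$0<|\xi_0|\le\delta,\qquad \|\eta_0\|\le\delta|\xi_0|^{m/2}. \tag{4.8}$$

*Suppose also that*

$$B_0=\begin{pmatrix}a_0c\,\xi_0^{m-2}&|\xi_0|^{m/2-1}d_0^{\mathrm T}\\ |\xi_0|^{m/2-1}d_0&S_0\end{pmatrix},$$

*where*

$$\|d_0\|\le\delta,\qquad\|S_0-A_1\|\le\delta,\qquad a_0\le\kappa,\qquad \frac1\kappa\le\lambda_0\le\Big(1-\frac1\kappa\Big)a_0. \tag{4.9}$$

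*Then Iteration 2.1, with* (2.2) *and any $\Phi_k\in[0,1]$, is well defined. Every step satisfies* (2.1) *and $\|x_{k+1}-x_*\|\le\mu\|x_k-x_*\|$. Moreover,*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=t_m,\qquad \lim_{k\to\infty}\frac{f_{k+1}-f(x_*)}{f_k-f(x_*)}=t_m^m. \tag{4.10}$$

*The same statements hold for the quasi-Newton iteration with $\tilde t_m$ in place of $t_m$.*

**Proof.** We treat the two iterations together. Normalize as above and, by reflection, take $\xi_0>0$. This changes the bounds involving $\delta$ only by constant factors. Subscripts 1 and 2 on a step, gradient or related vector denote its $\xi$ and $\eta$ components.

*Step 1: rescaling.* As long as $\ell_k:=\xi_k>0$, define

$$D_{\ell_k}^{-1}x_k=\begin{pmatrix}1\\u_k\end{pmatrix},\qquad \ell_k^{-m}D_{\ell_k}B_kD_{\ell_k}=\begin{pmatrix}a_k&d_k^{\mathrm T}\\d_k&S_k\end{pmatrix}.$$

Put $w_k:=(u_k,d_k)$, and call $Z_k:=(a_k,\lambda_k,S_k,w_k)$ the *state*. By covariance, $Z_{k+1}$ is obtained by taking one step for $f_{[\ell_k]}$ and then rescaling by $D_{\ell_{k+1}/\ell_k}$.

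The projection in (2.2) refers to the original Euclidean norm. In the rescaled coordinates, $Pg$ becomes

$$\frac{s^{\mathrm T}g}{s^{\mathrm T}Gs}\,Gs,\qquad G=\operatorname{diag}(1,\ell_k^{m-2}W),$$

where $W$ is a fixed positive definite matrix arising from the normalization. For bounded $s$ and $g$, with $s_1$ bounded away from zero, this equals

$$\frac{s^{\mathrm T}g}{s_1}\,e_1+O(\ell_k^{m-2}). \tag{4.11}$$

Let $T_\Phi$ be the map of states obtained by replacing $f_{[\ell_k]}$ by $p$ and dropping the error term in (4.11).

Consider a state with $w=0$, $S$ positive definite and $0<\lambda<a$. Its step is the one in Lemma 4.4, with

$$\theta=\theta(a,\lambda):=-\log(1-\lambda/a).$$

Its image under $T_\Phi$ has $w=0$ and the same $S$, and $\theta$ is replaced by $\Theta(\theta)$. All denominators in the step are nonzero, and $\rho^2>0$. Thus $T_\Phi$ is smooth near such a state, jointly in the state and $\Phi$. By Lemma 4.2 and (4.11),

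$$Z_{k+1}=T_{\Phi_k}(Z_k)+O(\ell_k), \tag{4.12}$$

uniformly near any compact set of such states.

*Step 2: one-step estimates.* Let $K_0$ be the compact set of pairs $(a_0,\lambda_0)$ permitted by (4.9). Choose $\underline\theta>0$ smaller than $\Theta(\bar\theta)$ and than all values of $\Theta$ on $\theta(K_0)$. Put $J:=[\underline\theta,\bar\theta]$. Since $\Theta$ is strictly decreasing, it maps $J\cup\theta(K_0)$ into the interior of $J$.

Choose $\kappa_1$ so that the function $\lambda_+$ of Lemma 4.4 lies strictly between $1/\kappa_1$ and $\kappa_1$ on $J\cup\theta(K_0)$. Define

$$K_1:=\{(a,\lambda):\theta(a,\lambda)\in J,\ 1/\kappa_1\le\lambda\le\kappa_1\}.$$

When $w=0$, the map $T_\Phi$ sends pairs in $K_0\cup K_1$ into the interior of $K_1$.

By compactness and (4.12), there are $\delta_1>0$, $\mu_0<1$ and $C$ with the following property. Suppose that

$$(a_k,\lambda_k)\in K_0\cup K_1,\qquad \|S_k-I\|,\ \|w_k\|,\ \ell_k\le\delta_1. \tag{4.13}$$

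Then step $k$ is well defined and satisfies (2.1). Also $(a_{k+1},\lambda_{k+1})\in K_1$ and $0<\ell_{k+1}\le\mu_0\ell_k$. With $\theta_k:=\theta(a_k,\lambda_k)$, we have

$$\begin{aligned}&|\ell_{k+1}/\ell_k-e^{-\theta_k}|+|\theta_{k+1}-\Theta(\theta_k)|\\&\qquad+\|S_{k+1}-S_k\|+\|w_{k+1}\|\le C(\|w_k\|+\ell_k).\end{aligned} \tag{4.14}$$

*Step 3: cancellation over two steps.* Apply $T_\Phi$ and then $T_{\Phi'}$ to a state with $S=I$. We claim that the resulting $w$ component is $O(\|w\|^2)$.

Both $p$ and the leading term in (4.11) keep their form under rescaling. We may therefore postpone the rescalings until both steps have been taken. Write $\doteq$ for equality up to $O(\|w\|^2)$. All $\eta$ components and off-diagonal blocks are $O(\|w\|)$. All other quantities differ by $O(\|w\|)$ from their values at $w=0$. In particular,

$$S_+=I+O(\|w\|),\qquad h_{+,1}=\frac{1-\gamma}{\gamma s_1}+O(\|w\|).$$

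By (2.3) and (4.11), $y_2=\gamma^{-1}\eta_+-\eta$. The second block of the secant equation $B_+s=y$ therefore reads

$$d_+s_1+(\eta_+-\eta)\doteq\gamma^{-1}\eta_+-\eta.$$

The terms in $\eta$ cancel, leaving

$$d_+\doteq h_{+,1}\,\eta_+. \tag{4.15}$$

The second block of $B_+v_+=-g_+$ now gives

$$v_{+,2}\doteq-\eta_+-d_+v_{+,1}\doteq-(1+h_{+,1}v_{+,1})\eta_+\doteq-\eta_+/\lambda_+.$$

Hence $\eta_{++}=\eta_++\lambda_+v_{+,2}\doteq0$. The argument for (4.15), applied to the second step, gives $d_{++}\doteq0$. This proves the claim.

The $w$ component of $T_{\Phi'}\circ T_\Phi$ thus vanishes whenever $w=0$. Its derivative with respect to $w$ vanishes when in addition $S=I$. Decrease $\delta_1$ and increase $C$ if necessary. Taylor's theorem and (4.12) then give

$$\|w_{k+2}\|\le C\big(\|S_k-I\|+\|w_k\|\big)\|w_k\|+C\ell_k, \tag{4.16}$$

provided that (4.13) holds at $k$ and $k+1$.

*Step 4: induction.* Choose $\delta_2\le\delta_1$ with $2C\delta_2\le\frac12$. For small $\delta$, (4.13) holds at index 0 with $\delta_2$ in place of $\delta_1$. Suppose that it holds in this form at indices $0,\dots,k$. Then $\ell_j\le\mu_0^j\ell_0$ for $j\le k+1$, and $\|w_1\|=O(\delta)$. By (4.16),

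$$\|w_{j+2}\|\le\tfrac12\|w_j\|+C\ell_j\qquad(0\le j\le k-1).$$

Summing these inequalities and then using (4.14), we obtain

$$\sum_{j\le k+1}(\|w_j\|+\ell_j)\le C'\delta,\qquad \|S_{k+1}-I\|\le C'\delta,$$

with $C'$ independent of $k$ and $\delta$. If $C'\delta\le\delta_2$, the induction closes. All steps are then well defined, and $w_k\to0$ and $\ell_k\to0$.

For $k\ge1$ we have $\theta_k\in J$. Lemma 4.5 and (4.14) give

$$|\theta_{k+1}-\theta_*|\le\tfrac9{10}|\theta_k-\theta_*|+o(1).$$

Hence $\theta_k\to\theta_*$ and $\ell_{k+1}/\ell_k\to e^{-\theta_*}$.

Finally, $\eta_k=\ell_k^{m/2}u_k$. In the original norm, $\|x_k-x_*\|$ is therefore a fixed multiple of $\ell_k(1+O(\ell_k))$. Also $f_k-f(x_*)=\ell_k^m(1/m+o(1))$ by Lemma 4.2. These relations prove (4.10). For small $\delta$ they also give the q-linear bound with $\mu:=(1+\mu_0)/2$. □

The next result compares the methods from identical initial data.

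**Corollary 4.7.** *Let Assumption 4.1 hold. There are $\varepsilon,\delta>0$ such that the following is true whenever $0<|\xi_0|\le\varepsilon$ and $\|\eta_0\|\le\delta|\xi_0|^{m/2}$. Take $B_0=f''(x_0)$ and $h_0=0$. Then Iteration 2.1 with* (2.2), *Newton's method, and the quasi-Newton iteration all converge to $x_*$. Their limiting error ratios are, respectively,*

$$t_m<\frac{m-2}{m-1}<\tilde t_m.$$

*For each fixed $K$, these starting points include every $x_0\ne x_*$ sufficiently close to $x_*$ with $\|f'(x_0)\|\le K|f_\xi(x_0)|$.*

**Proof.** By Lemma 4.2, the rescaled Hessian at $(1,u)$ is $\operatorname{diag}(m-1,I)+O(\ell)$ for bounded $u$. So (4.9) holds with $\kappa=m$ when $\varepsilon$ is small, and Theorem 4.6 applies.

The rescaled Newton step maps $(1,u)$ to $(\frac{m-2}{m-1},0)+O(\ell)$. Newton's iterates therefore remain in the region and have the stated ratio. The inequalities are (4.5).

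For the last assertion, expand about the line $\eta=0$:

$$f_\eta=A_1\eta+O(|\xi|^{m/2+1}+\|x-x_*\|\,\|\eta\|),$$

$$f_\xi=O(|\xi|^{m-1}+\|x-x_*\|\,\|\eta\|).$$

Since $m-1\ge m/2+1$, the bound on the gradient implies $\|\eta_0\|=O(|\xi_0|^{m/2+1})$. □

The gradient condition holds at a minimizer of $f$ on a hyperplane whose fixed normal is not orthogonal to the null direction. Near $x_*$, finding such a point is a nonsingular problem. For $m=4$, the DFP and BFGS methods need asymptotically $\log t_4/\log\tilde t_4\approx1.87$ times as many iterations as their collinear scaling counterparts to reach a given accuracy.

**Remark 4.8.** The cancellation in Step 3 fails for the choice $b_k=g_k$ of [2]. In that case $y_2=\gamma^{-1}\eta_+-\gamma^{-3}\eta$, and the same calculation gives

$$\eta_{++}\doteq-\frac{s_{+,1}}{s_1}(1-\gamma^{-3})\,\eta.$$

Consider the fixed state with $w=0$, $S=I$ and $\theta=\theta_*$. There $s_{+,1}/s_1=t_m$, so rescaling and (4.7) give

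$$u_{++}\doteq-\sigma u,\qquad \sigma:=\frac{1-t_m^{m-2}(1+t_m)}{t_m^{m-1}}.$$

The linearized map $w\mapsto(u,u_+)$ is invertible. The linearized two-step map of $w$ is therefore $-\sigma I$. For $m=4$ we have $\sigma\approx2.15$. Thus, for $f=p$ and $n\ge2$, every run starting near this state with $w\ne0$ leaves a fixed neighborhood of it. We do not know how these runs behave afterwards.

## References

[1] N.T. An, "Secant acceleration of DC iterations," arXiv:2612.00895 (2026).

[2] K.A. Ariyawansa, "Deriving collinear scaling algorithms as extensions of quasi-Newton methods and the local convergence of DFP- and BFGS-related collinear scaling algorithms," *Mathematical Programming* 49 (1990) 23–48.

[3] K.A. Ariyawansa and N. Begashaw, "Global convergence of a class of collinear scaling algorithms with inexact line searches on convex functions," *Computing* 63 (1999) 145–169.

[4] K.A. Ariyawansa and D.T.M. Lau, "Local and q-superlinear convergence of a class of collinear scaling algorithms that extends quasi-Newton methods with Broyden's bounded-φ class of updates," *Optimization* 23 (1992) 323–339.

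[5] P. Bjørstad and J. Nocedal, "Analysis of a new algorithm for one-dimensional minimization," *Computing* 22 (1979) 93–100.

[6] C.G. Broyden, J.E. Dennis Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

[7] R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

[8] W.C. Davidon, "Conic approximations and collinear scalings for optimizers," *SIAM Journal on Numerical Analysis* 17 (1980) 268–281.

[9] D.W. Decker and C.T. Kelley, "Broyden's method for a class of problems having singular Jacobian at the root," *SIAM Journal on Numerical Analysis* 22 (1985) 566–574.

[10] J.E. Dennis Jr. and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Mathematics of Computation* 28 (1974) 549–560.

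[11] P. Díez, "A note on the convergence of the secant method for simple and multiple roots," *Applied Mathematics Letters* 16 (2003) 1211–1215.

[12] A. Griewank, "On solving nonlinear equations with simple singularities or nearly singular solutions," *SIAM Review* 27 (1985) 537–563.

[13] A. Griewank and M.R. Osborne, "Analysis of Newton's method at irregular singularities," *SIAM Journal on Numerical Analysis* 20 (1983) 747–773.

[14] Q. Jin, T. Ren, N. Ho and A. Mokhtari, "Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models," arXiv:2206.00207.

[15] F. Mannel, "On the convergence of Broyden's method and some accelerated schemes for singular problems," *IMA Journal of Numerical Analysis* 43 (2023) 414–442.

[16] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," *Journal of Optimization Theory and Applications* 188 (2021) 744–769.

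[17] R.B. Schnabel and T.-T. Chow, "Tensor methods for unconstrained optimization using second derivatives," *SIAM Journal on Optimization* 1 (1991) 293–315.

[18] D.C. Sorensen, "The q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization," *SIAM Journal on Numerical Analysis* 17 (1980) 84–114.

[19] J.Z. Zhang, N.Y. Deng and L.H. Chen, "New quasi-Newton equation and related methods for unconstrained optimization," *Journal of Optimization Theory and Applications* 102 (1999) 147–167.
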